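# Forcing Analogies in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Any four distinct positive numbers, suitably ordered, form an analogical proportion in some power. For items with $n$ real attributes, a separate power may be chosen for each attribute. We ask how many items are then needed to force an analogy, and show that the answer is $2^{n^{2-o(1)}}$. The upper bound adapts a known argument on families of permutations. The main contribution is the lower bound: an explicit set of $2^{n^{2-o(1)}}$ points with no nontrivial analogy, whatever the powers. We also show that the largest size of such a set determines, up to an absolute constant, how often analogical inference must abstain in the worst case. For independent continuous attributes, about $3^{n/3}$ examples suffice.

## 1 Introduction

Analogical inference predicts the label of an item $\mathbf x$ from three examples $\mathbf a,\mathbf b,\mathbf c$ such that $\mathbf a:\mathbf b::\mathbf c:\mathbf x$. For Boolean attributes, it is sound exactly for affine functions (Couceiro et al. 2017). Cunha, Lepage, Couceiro and Bouraoui (2025) carried the theory over to real attributes. They use proportions defined by generalized means, with a power $p_j$ for each attribute, and they describe the functions that preserve these proportions.

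Such guarantees apply only when a suitable triple exists. If the powers are fixed and the data have a density, then almost surely none does. The natural remedy is to choose the powers after seeing the data, and in dimension one this always works (Lepage and Couceiro 2024). It leads to the following question.

> How many points of $\mathbb R_{>0}^n$ guarantee a nontrivial analogy for some vector of powers?

Our answer has three parts. First, we show that the existence of suitable powers depends only on how each attribute orders the points, and deduce that $12^{n^2}$ points are enough. Second, we construct $2^{n^{2-o(1)}}$ points that avoid all analogies, so no bound exponential in $n$ is possible. Third, we turn these results into guarantees for inference from random samples.

Section 2 recalls the definitions and the closest earlier results. Section 3 states the main theorem, and Section 4 gives the construction. Section 5 treats random samples, and Section 6 returns to Boolean attributes. The longer proofs are in the Appendix.

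## 2 Background and Related Work

### 2.1 Analogies in Powers

For $u,v>0$, let $m_p(u,v)=((u^p+v^p)/2)^{1/p}$ when $p\neq0$, and let $m_0(u,v)=\sqrt{uv}$. This mean is continuous and nondecreasing in $p$. It tends to $\min(u,v)$ as $p\to-\infty$ and to $\max(u,v)$ as $p\to+\infty$.

The analogy $a:b::^pc:d$ holds if $m_p(a,d)=m_p(b,c)$. For vectors and $\mathbf p\in\mathbb R^n$, the analogy $\mathbf a:\mathbf b::^{\mathbf p}\mathbf c:\mathbf d$ holds if $a_j:b_j::^{p_j}c_j:d_j$ for every $j$. We write
$$\mathbf a:\mathbf b::^{*}\mathbf c:\mathbf d$$
if this is true for at least one $\mathbf p\in\mathbb R^n$. Logarithms are in base 2.

### 2.2 Unavoidable Patterns in Several Orders

A set is *tie-free* if no two of its points agree in any coordinate. By the multidimensional Erdős–Szekeres theorem, a tie-free set of more than $3^{2^{n-1}}$ points contains a sequence of four points that is monotone in every coordinate. This bound is sharp (see Sauermann and Zakharov 2023, Section 2). Such a sequence is an analogy in suitable powers.

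Girão, Michel and Tamitegama (2024) studied families of linear orders that induce many different orderings on every small subset, answering a question of Füredi (1996). Given $n$ linear orders on $2^{Cn^2}$ elements, with $C$ a large constant, the proof of their Theorem 1.5 finds two pairs that are separated and equally oriented in every order. By Lemma 1 below, these pairs form an analogy. Our upper bound is their argument, extended to allow ties.

A related pattern, the alternating rectangle, was studied for arbitrary edge colourings of grids by Conlon, Fox, Lee and Sudakov (2015).

### 2.3 Limitations of Known Constructions

These works do not give large sets without analogies. The construction of Girão, Michel and Tamitegama induces at least eight orderings on every four elements, but eight orderings are also compatible with a given analogy. Indeed, their elements are words, and any four words obtained by making independent binary choices in two positions form an analogy. The colourings of Conlon et al. are not required to come from linear orders. A uniformly random set already contains analogies at size $2^{O(n)}$.

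## 3 Analogy-Free Sets

### 3.1 Eliminating the Powers

For $\mathbf x,\mathbf y\in\mathbb R^n_{>0}$, define the sign vector
$$\chi(\mathbf x,\mathbf y)=\big(\operatorname{sgn}(y_j-x_j)\big)_{j\le n}\in\{-1,0,1\}^n.$$

**Lemma 1.** *We have $\mathbf a:\mathbf b::^*\mathbf c:\mathbf d$ if and only if*
$$\chi(\mathbf a,\mathbf b)=\chi(\mathbf c,\mathbf d)\quad\text{and}\quad\chi(\mathbf a,\mathbf c)=\chi(\mathbf b,\mathbf d).\tag{1}$$

*Proof.* It suffices to treat $n=1$. Let $\varphi(u)=u^p/p$, or $\varphi(u)=\log u$ if $p=0$. An analogy in power $p$ says that $\varphi(a)+\varphi(d)=\varphi(b)+\varphi(c)$. Since $\varphi$ is strictly increasing, (1) follows.

Conversely, assume (1). If one of the two signs is zero, then $\{a,d\}=\{b,c\}$ as multisets, and every $p$ works. If they are nonzero and equal, then $b$ and $c$ lie strictly between $a$ and $d$. If they are nonzero and opposite, then $a$ and $d$ lie strictly between $b$ and $c$. In the last two cases, $m_p(a,d)-m_p(b,c)$ has limits of opposite signs as $p\to\pm\infty$, so it vanishes for some $p$. ∎

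**Definition 2.** An analogy $\mathbf a:\mathbf b::^*\mathbf c:\mathbf d$ is *trivial* if $\mathbf a=\mathbf b$ or $\mathbf a=\mathbf c$. By (1), this means that $\{\mathbf a,\mathbf d\}=\{\mathbf b,\mathbf c\}$ as multisets. A set is *analogy-free* if all analogies among its points are trivial. Let $R(n)$ be the supremum of the sizes of analogy-free subsets of $\mathbb R_{>0}^n$.

Any two points form an analogy-free set, so $R(n)\ge2$. By Lemma 1, an analogy-free set remains so after any strictly monotone rescaling of its attributes.

### 3.2 The Size of Analogy-Free Sets

**Theorem 3.** *We have $R(n)=2^{n^{2-o(1)}}$. More precisely:*

1. *Every set of at least $12^{n^2}$ points of $\mathbb R^n_{>0}$ contains four distinct points with $\mathbf a:\mathbf b::^*\mathbf c:\mathbf d$.*
2. *For all large $n$, there is a tie-free, analogy-free set $Z\subseteq\mathbb R^n_{>0}$ with*
$$\log|Z|\ \ge\ n^2\cdot2^{-16\sqrt{\log n}}.$$

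Part 1 is proved in Appendix A.1, and part 2 in Section 4.

**Remark 4.** Cunha et al. define proportions for all real powers, but use nonnegative powers for regression. Part 2 holds under any such restriction. Part 1 needs negative powers, since the infinite set $\{2^{3^j}:j\ge0\}$ has no nontrivial analogy with $p\ge0$. Indeed, if $u<v$ are the smallest and largest terms of one, then the other two are at most $v^{1/3}$, whereas $m_p(u,v)\ge\sqrt{uv}>v^{1/3}$.

**Remark 5.** Theorem 3 can be stated without analogies. Two disjoint pairs are *nested* in a linear order if one lies between the elements of the other. The least number of linear orders on $W$ elements such that no two disjoint pairs are nested in all of them is $(\log W)^{1/2+o(1)}$.

## 4 A Large Analogy-Free Set

Our items will be all binary $N\times N$ matrices, and we will describe them by $N^{1+o(1)}$ attributes.

### 4.1 Two Auxiliary Facts

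Fix $k\ge1$. Let $V=\{0,\dots,2^k-1\}^k$ and $N=|V|=2^{k^2}$, and fix any linear order $<$ on $V$. Let $\delta(u,v)=\|u-v\|^2$ be the squared Euclidean distance, and let $\Delta$ be the set of its values on $V^2$. Then
$$|V+V|\le2^kN,\qquad|\Delta|\le k4^k.\tag{2}$$
For $\sigma\in V+V$ and $r\in\Delta$, put
$$\mathcal D(\sigma,r)=\{(u,v)\in V^2:\ u+v=\sigma,\ \delta(u,v)=r\}.$$
These pairs are diameters of one sphere. The use of lattice spheres goes back to Behrend (1946). Grouping pairs around a common midpoint follows Fox and Loh (2012) and Alon, Moitra and Sudakov (2012).

**Lemma 6.** *If $(u,v),(u',v')\in\mathcal D(\sigma,r)$, then $\delta(u,u')+\delta(u,v')=r$.*

*Proof.* By the parallelogram law, twice the left side equals $\|2u-u'-v'\|^2+\|u'-v'\|^2$. Since $2u-u'-v'=u-v$, this is $2r$. ∎

Let $\mathbb F$ be the field with $2N=2^L$ elements, where $L=k^2+1$. List its elements as $\xi_j$ ($j\in V$) and $\eta_\beta$ ($\beta\in V$), and form the Cauchy matrix
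$$C_{j\beta}=\frac1{\xi_j-\eta_\beta}.$$
We need one consequence of its classical rank property.

**Lemma 7.** *For nonempty $P,Q\subseteq V$, the submatrix $(C_{j\beta})_{j\in P,\,\beta\in Q}$ has a nonzero row sum or a nonzero column sum.*

*Proof.* By symmetry, assume $|P|\ge|Q|$. The rational function $\sum_{\beta\in Q}(z-\eta_\beta)^{-1}$ has numerator
$$\sum_{\beta\in Q}\ \prod_{\gamma\in Q\setminus\{\beta\}}(z-\eta_\gamma).$$
This polynomial has degree less than $|Q|$, and it is nonzero at each $\eta_\beta$ with $\beta\in Q$. It therefore cannot vanish at all the $\xi_j$ with $j\in P$. ∎

Finally, fix a bijection $(\epsilon_1,\dots,\epsilon_L):\mathbb F\to\{-1,1\}^L$.

### 4.2 The Attributes

Let $X=\{0,1\}^{V\times V}$. Rows are indexed by $i,j$ and columns by $\mu,\beta$, and $x_i$ denotes row $i$ of $x\in X$.

An *attribute* is a map $f$ from $X$ to integer lists of a fixed length, compared lexicographically. Let $\chi_f(x,y)$ be the sign of the first nonzero entry of $f(y)-f(x)$, or $0$ if there is none. Replacing the values of $f$ by their ranks gives a positive real attribute with the same signs. A quadruple $(a,b,c,d)\in X^4$ *passes* $f$ if
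$$\chi_f(a,b)=\chi_f(c,d)\quad\text{and}\quad\chi_f(a,c)=\chi_f(b,d).$$

**First family.** Fix an injection $\nu:\{0,1\}^V\to\mathbb Z$. With rows listed in increasing order, define:

- $g(x)=(\nu(x_i))_{i\in V}$;
- for $j\in V$, the list $g_j(x)$ obtained from $g(x)$ by negating its $j$th entry;
- for $\beta\in V$, the two lists $g^{\pm}_\beta(x)=\big(\pm x_{i\beta},\ (-1)^{x_{i\beta}}\nu(x_i)\big)_{i\in V}$, which have two entries per row.

These $3N+1$ attributes record the first row in which two matrices differ, together with its two values. The same information is used in the edge colouring of Mubayi (1998).

**Lemma 8.** *Let $x\ne y$, and let $i$ be the first row in which they differ. The signs $\chi_f(x,y)$, for $f$ in the first family, determine $i$, $x_i$ and $y_i$.*

*Proof.* Put $e=\chi_g(x,y)\ne0$. Then $\chi_{g_j}(x,y)=-e$ exactly when $j=i$. The pair of signs given by $g_\beta^+$ and $g_\beta^-$ is
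$$(1,-1),\quad(-1,1),\quad(e,e)\quad\text{or}\quad(-e,-e)$$
when $(x_{i\beta},y_{i\beta})$ is $(0,1)$, $(1,0)$, $(0,0)$ or $(1,1)$, respectively. ∎

**Second and third families.** For $r,t\in\Delta$, define two sums in $\mathbb F$:
$$F_{i,j,\mu,t}(x)=\sum_{\beta:\ \delta(\mu,\beta)=t}C_{j\beta}\,x_{i\beta},\qquad 
G_{i,\mu,\beta,r}(x)=\sum_{j<i:\ \delta(i,j)=r}C_{j\beta}\,x_{j\mu}.$$
The first depends only on row $i$. The second depends only on the rows before $i$.

For each $\sigma\in V+V$, each $r,t\in\Delta$ and each $h\in\{1,\dots,L\}$, we add two attributes.

- The list $A_{\sigma,r,t,h}(x)$ has one entry for each $(i,j,\mu)$ with $(i,j)\in\mathcal D(\sigma,r)$, $j<i$ and $\mu\in V$. This entry is
$$\epsilon_h\big(F_{i,j,\mu,t}(x)\big)\cdot x_{j\mu}.$$
- The list $B_{\sigma,r,t,h}(x)$ has one entry for each $(i,\mu,\beta)$ with $i\in V$ and $(\mu,\beta)\in\mathcal D(\sigma,t)$. This entry is
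$$\epsilon_h\big(G_{i,\mu,\beta,r}(x)\big)\cdot x_{i\beta}.$$

The entries are integers in $\{-1,0,1\}$. In both lists they are sorted by increasing $i$, and then by increasing $\mu$. The remaining index is determined by $\sigma$. An empty list is a constant attribute.

### 4.3 Absence of Analogies

**Proposition 9.** *If $(a,b,c,d)\in X^4$ passes every attribute of the three families, then $a=b$ or $a=c$.*

The proof, in Appendix A.2, attaches to a supposed counterexample a set $P$ of rows and a set $Q$ of columns. By Lemma 6, each row sum of the Cauchy submatrix on $P\times Q$ is tested by attributes of the second family, and each column sum by attributes of the third. Passing all the tests would make all these sums zero, which Lemma 7 forbids.

*Proof of Theorem 3, part 2.* Replace each attribute $f$ by the two concatenated lists $(f,g)$ and $(f,-g)$. Both are injective on $X$, and $\chi_f$ is the average of their signs. So a quadruple that passes both also passes $f$.

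Now take ranks. By Lemma 1 and Proposition 9, we obtain a tie-free, analogy-free set of $2^{N^2}$ points. By (2), its dimension is at most
$$2\big(3N+1+2\cdot2^kN\cdot(k4^k)^2L\big)=O\big(k^42^{k^2+5k}\big),$$
which is at most $2^{k^2+6k}$ for large $k$.

Given a large $n$, take $k=\lfloor\sqrt{\log n}\rfloor-3$. Then $k^2+6k\le\log n$, and we reach dimension exactly $n$ by repeating an attribute. Also $k^2\ge\log n-8\sqrt{\log n}$, so $N^2\ge n^2\,2^{-16\sqrt{\log n}}$. ∎

## 5 Consequences for Analogical Inference

For a sample $S\subseteq\mathbb R^n_{>0}$, let
$$E_S^*=\{\mathbf x\in\mathbb R^n_{>0}:\ \mathbf a:\mathbf b::^*\mathbf c:\mathbf x\ \text{ for some }\mathbf a,\mathbf b,\mathbf c\in S\}.$$
This is the analogical extension of Hug et al. (2016) and Cunha et al. (2025), with the powers left free and no condition on labels. Outside $E^*_S$, exact analogical inference must abstain, even if the powers are chosen anew for each triple. Inside it a triple is available, although the prediction need not be correct.

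Let $S$ consist of $s$ independent draws from a distribution $\pi$ on $\mathbb R^n_{>0}$, and let $\mathbf x$ be one more draw. The *abstention rate* is
$$\alpha_s(\pi)=\Pr(\mathbf x\notin E_S^*).$$

### 5.1 Worst-Case Guarantees

**Theorem 10.** *For all $n,s\ge1$,*
$$\frac1{2e}\min\Big(1,\frac{R(n)}{s+1}\Big)\ \le\ \sup_\pi\alpha_s(\pi)\ \le\ \min\Big(1,\frac{R(n)}{s+1}\Big).$$
*Moreover, for large $n$ there is a distribution $\pi$ with a density such that $\alpha_s(\pi)\ge1-s^2\,2^{-n^{2-o(1)}}$ for all $s$.*

The upper bound is a standard leave-one-out argument. The proof is in Appendix A.3. Together with Theorem 3, it gives the following.

**Corollary 11.** *Let $0<\varepsilon\le1/10$. The least sample size that makes the abstention rate at most $\varepsilon$ for every distribution is $\Theta(R(n)/\varepsilon)=2^{n^{2-o(1)}}/\varepsilon$.*

### 5.2 Independent Attributes

Far fewer examples are needed when the attributes are independent.

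**Proposition 12.** *Let $\pi$ be a product of $n$ atomless distributions, and let $n\to\infty$. If $s/3^{n/3}\to0$, then $\alpha_s(\pi)\to1$. If $s/3^{n/3}\to\infty$, then $\alpha_s(\pi)\to0$.*

The proof, by first and second moments, is in Appendix A.4.

## 6 Back to the Boolean Case

When an attribute takes only two values, condition (1) allows exactly the patterns $u:u::v:v$ and $u:v::u:v$. This is the minimal Boolean model (Miclet and Prade 2009). The freedom to choose powers thus adds no analogies in the Boolean case.

More generally, suppose that each attribute takes at most $w$ values on an analogy-free set $Z$. Replace these values by their ranks. Taking $\mathbf p=(1,\dots,1)$ shows that distinct unordered pairs have distinct sums, so
$$\binom{|Z|+1}{2}\le(2w-1)^n.$$
For bounded $w$, analogy-free sets therefore have at most exponential size. The growth in Theorem 3 requires some attribute to take at least $2^{n^{1-o(1)}}$ values.

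## 7 Conclusion

With free powers, every large enough set of items contains an analogy, and the required size is $2^{n^{2-o(1)}}$. The same quantity governs the number of examples needed for analogical inference to apply under an arbitrary distribution.

Our two bounds on $\log R(n)$ differ by a factor $2^{O(\sqrt{\log n})}$, which comes from the lattice spheres. We do not know whether $\log R(n)=o(n^2)$.

## Appendix

### A.1 Proof of Theorem 3, Part 1

We follow Girão, Michel and Tamitegama (2024), using thirds in place of halves to handle ties. Put $K=2\cdot3^n$.

*Splitting.* We claim that any set of at least $Kw$ points has disjoint subsets $U,U'$ of size $w$ such that $\chi$ is constant on $U\times U'$.

Start with any two disjoint subsets of size $3^nw$, and treat the coordinates one at a time. Sort each set by the current coordinate and cut it into equal thirds, $U_1,U_2,U_3$ and $U'_1,U'_2,U'_3$. Take maxima and minima in this coordinate.

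- If $\max U_1<\min U_3'$, keep $U_1$ and $U_3'$.
- Otherwise, if $\max U'_1<\min U_3$, keep $U_3$ and $U_1'$.
- Otherwise, $\max U_1\le\min U_3\le\max U_1'\le\min U_3'\le\max U_1$. The coordinate is then constant on $U_2\cup U_2'$, and we keep these two sets.

Each step divides both sizes by three and makes one more sign constant. This proves the claim.

*Counting sign vectors.* For a set $Y$, let $\Sigma(Y)=\{\chi(\mathbf x,\mathbf y):\mathbf x,\mathbf y\in Y,\ \mathbf x\ne\mathbf y\}$. Suppose that no four distinct points of $Y$ form an analogy. We show by induction on $t$ that
$$|Y|\ge2K^t\quad\Longrightarrow\quad|\Sigma(Y)|\ge2^{t+1}.$$
For $t=0$, two points give two opposite nonzero sign vectors.

For $t\ge1$, take $U,U'\subseteq Y$ of size $2K^{t-1}$ as in the claim. Suppose that $\chi(\mathbf a,\mathbf b)=\chi(\mathbf c,\mathbf d)$ for distinct $\mathbf a,\mathbf b\in U$ and distinct $\mathbf c,\mathbf d\in U'$. Since also $\chi(\mathbf a,\mathbf c)=\chi(\mathbf b,\mathbf d)$, Lemma 1 gives an analogy on four distinct points. Hence $\Sigma(U)$ and $\Sigma(U')$ are disjoint. Each has at least $2^t$ elements by induction, which completes the step.

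For $t=2n-1$ the conclusion is impossible, because $|\Sigma(Y)|\le3^n<4^n$. Therefore
$$|Y|<2K^{2n-1}=(4/3)^n\,9^{n^2}\le12^{n^2}.\qquad∎$$

### A.2 Proof of Proposition 9

Suppose that $(a,b,c,d)$ passes every attribute, with $a\ne b$ and $a\ne c$. These hypotheses are symmetric in $b$ and $c$. We may thus assume that the first row in which $a,c$ differ is not later than the first row in which $a,b$ differ. Call the latter row $i$.

Passing $g$ gives $c\ne d$. By Lemma 8, $i$ is also the first row in which $c,d$ differ, and
$$a_j=b_j\ \text{ and }\ c_j=d_j\quad\text{for all }j<i,\qquad a_i=c_i\ne b_i=d_i.\tag{3}$$
Since $a_i=c_i$, the matrices $a$ and $c$ differ in some row before $i$. We can therefore define, in this order:

- $r$, the least value of $\delta(i,j)$ over the rows $j<i$ with $a_j\ne c_j$;
- $J=\{j<i:\ \delta(i,j)=r\}$;
- $\mu$, the first column such that $a_{j\mu}\ne c_{j\mu}$ for some $j\in J$;
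- $P=\{j\in J:\ a_{j\mu}\ne c_{j\mu}\}$;
- $t$, the least value of $\delta(\mu,\beta)$ over the columns $\beta$ with $a_{i\beta}\ne b_{i\beta}$;
- $Q=\{\beta:\ \delta(\mu,\beta)=t,\ a_{i\beta}\ne b_{i\beta}\}$.

Both $P$ and $Q$ are nonempty. As $\mathbb F$ has characteristic 2, for $j\in P$ and $\beta\in Q$ we have
$$F_{i,j,\mu,t}(a)-F_{i,j,\mu,t}(b)=\sum_{\beta'\in Q}C_{j\beta'},\tag{4}$$
$$G_{i,\mu,\beta,r}(a)-G_{i,\mu,\beta,r}(c)=\sum_{j'\in P}C_{j'\beta}.\tag{5}$$
By Lemma 7, one of the following two cases occurs.

**Case 1: the sum (4) is nonzero for some $j\in P$.** Write $F=F_{i,j,\mu,t}$, and choose $h$ with $\epsilon_h(F(a))=-\epsilon_h(F(b))$. The attribute $f=A_{i+j,r,t,h}$ has an entry indexed by $(i,j,\mu)$. Consider any earlier entry $(i',j',\mu')$.

If $i'<i$, then $j'<i'<i$, so $\delta(i,i')$ and $\delta(i,j')$ are positive. Their sum is $r$ by Lemma 6, so both are less than $r$. By the choice of $r$ and by (3), rows $i'$ and $j'$ are the same in all four matrices. The entry depends only on these two rows.

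If $i'=i$, then $j'=j$ and $\mu'<\mu$. By the choice of $\mu$ and by (3), the factor $x_{j\mu'}$ is the same in all four matrices. The sign factor depends only on row $i$, and we have $a_i=c_i$ and $b_i=d_i$.

So every earlier entry vanishes in both $f(c)-f(a)$ and $f(d)-f(b)$. By (3), their entries at $(i,j,\mu)$ are
$$\epsilon_h(F(a))\,(c_{j\mu}-a_{j\mu})\qquad\text{and}\qquad\epsilon_h(F(b))\,(c_{j\mu}-a_{j\mu}).$$
These are opposite, and they are nonzero because $j\in P$. Hence $\chi_f(a,c)\ne\chi_f(b,d)$, a contradiction.

**Case 2: the sum (5) is nonzero for some $\beta\in Q$.** Write $G=G_{i,\mu,\beta,r}$, and choose $h$ with $\epsilon_h(G(a))=-\epsilon_h(G(c))$. The attribute $f=B_{\mu+\beta,r,t,h}$ has an entry indexed by $(i,\mu,\beta)$. Consider any earlier entry $(i',\mu',\beta')$.

If $i'<i$, the entry depends only on rows before $i$. In these rows $a$ agrees with $b$, and $c$ agrees with $d$.

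If $i'=i$, then $\mu'\ne\mu$, so Lemma 6 gives $\delta(\mu,\beta')=t-\delta(\mu,\mu')<t$. By the choice of $t$ and by (3), the factor $x_{i\beta'}$ is the same in all four matrices. The sign factor again depends only on rows before $i$.

So every earlier entry vanishes in both $f(b)-f(a)$ and $f(d)-f(c)$. By (3), their entries at $(i,\mu,\beta)$ are
$$\epsilon_h(G(a))\,(b_{i\beta}-a_{i\beta})\qquad\text{and}\qquad\epsilon_h(G(c))\,(b_{i\beta}-a_{i\beta}).$$
These are opposite, and they are nonzero because $\beta\in Q$. Hence $\chi_f(a,b)\ne\chi_f(c,d)$, a contradiction. ∎

### A.3 Proof of Theorem 10

*Upper bound.* Draw $s+1$ independent points. Call a draw *isolated* if it lies outside the extension $E^*$ of the other $s$ draws. Isolated draws are distinct points, since $S\subseteq E_S^*$.

They also form an analogy-free set. Indeed, in a nontrivial analogy the sets $\{\mathbf a,\mathbf d\}$ and $\{\mathbf b,\mathbf c\}$ are disjoint, and by (1) they are not both singletons. So some point occurs only once. By the symmetries of $m_p(a,d)=m_p(b,c)$, we may place it last, and it is then not isolated.

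Thus at most $R(n)$ draws are isolated. By exchangeability, $\alpha_s(\pi)\le R(n)/(s+1)$.

*Lower bound.* Take an analogy-free set of size $R(n)$, and let $w=\min(R(n)-1,\,s+1)$. Give mass $1/(s+1)$ to each of $w$ of its points, and the remaining mass to another of its points. A query lies in $E^*_S$ only if it lies in $S$. Hence
$$\alpha_s(\pi)\ge\frac w{s+1}\Big(1-\frac1{s+1}\Big)^s\ge\frac{w}{e(s+1)}.$$
The stated bound follows from $R(n)-1\ge R(n)/2$.

*A distribution with a density.* Take $Z$ from Theorem 3, part 2. Since $Z$ is tie-free, we can centre equal small cubes in $\mathbb R^n_{>0}$ at its points so that their projections on each axis are disjoint. Let $\pi$ be uniform on their union.

If the $s+1$ draws fall in different cubes, their sign vectors are those of the centres. Lemma 1 then shows that the query is outside $E_S^*$. Therefore
$$\alpha_s(\pi)\ge1-\binom{s+1}2\Big/|Z|\ \ge\ 1-s^2/|Z|.\qquad∎$$

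### A.4 Proof of Proposition 12

By Lemma 1, we may assume that all attributes are uniform on $(0,1)$. Four distinct values satisfy (1) exactly when $\{a,d\}$ and $\{b,c\}$ are nested. Exactly one of their three pairings is nested.

A triple of distinct sample points thus forms an analogy with $\mathbf x$ with probability $3^{-n}$. The probability is also $3^{-n}$ when $\mathbf b=\mathbf c\ne\mathbf a$, and it is zero for the other triples. So $\Pr(\mathbf x\in E_S^*)\le s^33^{-n}$, which proves the first assertion.

For the second, work first in one coordinate, and let $I$ indicate that $\{a,x\}$ and $\{b,c\}$ are nested. We claim that, given $x$ and any $k$ of $a,b,c$, the conditional expectation of $I$ has second moment at most $\gamma_k/9$, where
$$\gamma_0=1,\qquad\gamma_1=6/5,\qquad\gamma_2=3/2,\qquad\gamma_3=3.$$
The $k+1$ given points cut $(0,1)$ into intervals whose lengths $\ell_0,\dots,\ell_{k+1}$ are uniform on the simplex and independent of the order of the points.

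- For $k=0$, the conditional expectation is $1/3$, by symmetry among $a,b,c$.
- For $k=1$, given $x$ and $a$ it is $\psi=\ell_1^2+2\ell_0\ell_2$. Here $\mathbb E\psi^2=(48+16+32)/720=2/15$. Given $x$ and $b$, or $x$ and $c$, it is $(1-\psi)/2$, which has the same mean and a smaller variance.
- For $k=2$, it is $\ell_0$, $\ell_1+\ell_2$ or $\ell_3$, each with probability $1/3$. The second moment is $\frac13\big(\frac1{10}+\frac3{10}+\frac1{10}\big)=\frac16$.
- For $k=3$, the second moment is $\mathbb EI=1/3$.

Now let $T$ count the ordered triples of distinct sample points that form an analogy with $\mathbf x$. Two triples sharing $k$ points are independent given $\mathbf x$ and those points. By Cauchy–Schwarz in each coordinate, both succeed with probability at most $(\gamma_k/9)^n$. A fraction $O(s^{-k})$ of all pairs of triples share $k$ points. Chebyshev's inequality therefore gives
$$\alpha_s(\pi)\le\frac{\operatorname{Var}T}{(\mathbb ET)^2}=O\Big(\sum_{k=1}^3\frac{\gamma_k^n}{s^k}\Big).$$
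Since $\gamma_k\le3^{k/3}$, this tends to zero when $s/3^{n/3}\to\infty$. ∎
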